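# The Bit Complexity of Decentralized Sparse Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized proximal methods are often used to fit sparse models, yet they exchange dense vectors in every round. We determine how much of this traffic is necessary. Let $d$ be the dimension and $\kappa$ the global condition number, and suppose that the minimizer has at most $s$ nonzero entries. When $d$ exceeds $\kappa^3$ by polylogarithmic factors, the complexity of $\ell_1$-regularized optimization on every connected network is $\tilde\Theta(d+\sqrt{ds\kappa})$ bits per agent. The second term is the geometric mean of the dense cost $d\sqrt\kappa$ and the cost $s\sqrt\kappa$ with a known support. The lower bound uses exactly sparse minimizers and covers all randomized first-order protocols with arbitrary messages. The matching algorithm keeps the accelerated number of gradient evaluations. We prove the same geometric-mean law for low-rank minimizers.

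## 1 Introduction

We study $m\ge2$ agents on a connected network who want to solve

$$\min_{x\in\mathbb R^d} h(x)=f(x)+r(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x).\tag{1}$$

The loss $f_i$ is private to agent $i$ and may be nonconvex. The average $f$ has condition number $\kappa$, and the convex regularizer $r$ is public.

Ye, Zhou, Luo and Zhang [22] solved (1) with $O(\sqrt\kappa\log(1/\epsilon))$ gradient evaluations and a nearly optimal number of gossip rounds; see also [21]. Their method, DAPG, makes each agent send at least order $d\sqrt\kappa$ numbers. However, their motivating applications (elastic net, graphical Lasso and sparse logistic regression) all seek sparse solutions. With a known support of size $s$, order $s\sqrt\kappa$ numbers would suffice, up to logarithms. One might therefore hope for a cost of $d+s\sqrt\kappa$: a few dense exchanges, with the rest of the work done on the support. We show that this is impossible and find the true rate.

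Existing methods exploit sparsity after identifying the support [8], or under statistical assumptions on the data [20]. Shared random projections are combined with acceleration in [23, 13]. The closest upper bound is that of Dvurechensky, Gasnikov and Gorbunov [6], who gain a factor $\sqrt d$ from $\ell_1$ geometry in directional-derivative methods with $r=0$.

The lower bound of [16] counts rounds of span methods and does not restrict message length. The bit lower bounds of [19, 11] do not grow with $\kappa$. Bounds for regression and linear programming appear in [7], and a two-party $\Omega(d)$ bound for the Lasso appears in [10]. None of these gives the joint dependence on dimension, sparsity and conditioning. Our contributions are as follows.

1. We prove that $\tilde\Omega(d+\sqrt{ds\kappa})$ bits per agent are needed even to halve the distance to an exactly sparse minimizer. This is the main result. Its key step hides a sparse minimizer behind a dense problem while preserving smoothness and convexity.
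2. We give a matching algorithm for every convex $r$. It uses $O(\sqrt\kappa\log(1/\epsilon))$ gradients per agent and as many rounds as DAPG, up to logarithms.
3. For $q\times q$ minimizers of rank $\varrho$, we obtain $\tilde\Theta(q^{3/2}\sqrt{\varrho\kappa})$ bits per agent whenever $\varrho\kappa\gtrsim q$, under the same dimension assumption.

## 2 Problem Set-up

Throughout, $c,C$ are positive absolute constants whose values may change. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_{\rm op}$ is the operator norm, and information is measured in nats.

### 2.1 Function Properties

The function $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\mu$. Each $\nabla f_i$ is $M$-Lipschitz, with $M\ge L$. The regularizer is proper, closed and convex. The minimizer $x^*$ belongs to one of two sets $\mathcal M$, where $1\le s\le d$.

**Sparse case.** $\mathcal M$ consists of the vectors with at most $s$ nonzero entries, and $\|\cdot\|_a$ is the $\ell_a$ norm.

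**Low-rank case.** Here $d=q^2$, $q$ divides $s$, and $\mathcal M$ consists of the $q\times q$ matrices of rank at most $s/q$. The norm $\|\cdot\|_a$ is the Schatten norm, so $\|\cdot\|_1$ is the nuclear norm.

Write $h^*=h(x^*)$ and $B_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. Every convex $L$-smooth $\phi$ satisfies

$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2LB_\phi(x,y).\tag{2}$$

### 2.2 Communication Model

In a *first-order protocol*, agent $i$ may query the value and gradient of $f_i$ at any point. Local computation is unlimited, the agents share random coins, and messages are arbitrary. The next speaker is determined by the earlier bits and the coins.

A protocol has budget $(B,Q)$ if it sends at most $B$ bits in total and each agent makes at most $Q$ queries. Its cost per agent is $B/m$. In the lower bound, every bit is seen by all agents and counted once, and only one agent must produce the output. The bound therefore applies to every network.

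As in [22], $W$ is a symmetric matrix supported on the network, with $0\preceq W\preceq I$ and $\ker(I-W)=\operatorname{span}(\mathbf1)$. Its second largest eigenvalue is $\lambda_2(W)$.

**Proposition 1.** *Suppose that each agent holds $\nu$ numbers of magnitude at most $A$. There is a procedure, Average, that gives all agents the same vector, within $\delta_0$ of the true average in every coordinate. It uses $O(\log(2m)/\sqrt{1-\lambda_2(W)})$ rounds and $O(m\nu\log(2+mA/\delta_0))$ bits.*

## 3 Sketched Accelerated Proximal Gradient Descent

Let $a=1+1/\ln(3d)$, let $a'$ be its conjugate exponent, and let $G$ be standard Gaussian in $\mathbb R^d$. Define

$$\Gamma=\mathbb E\|G\|_{a'}^2,\qquad \psi(x)=\frac{\Gamma}{2(a-1)}\|x\|_a^2 .$$

Since $\|G\|_{a'}\le e\|G\|_\infty$, we have $\Gamma=O(\ln(3d))$ in the sparse case and $\Gamma=O(q)$ in the low-rank case. On $\mathcal M-\mathcal M$, the ratio $\|x\|_1^2/\|x\|^2$ is at most $2s$ and $2s/q$, respectively. Hence

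$$\psi(x)\le\Psi\|x\|^2\quad\text{on }\mathcal M-\mathcal M,\qquad \Psi=Cs\ln^2(3d).\tag{3}$$

For target accuracy $\epsilon$, set

$$\tau=\frac1{4\sqrt\kappa},\quad p=\max\Big\{2\tau,\frac12\sqrt{\frac sd}\Big\},\quad b=\Big\lceil\frac{12\Psi}p\Big\rceil,\quad T=\Big\lceil\frac{20}\tau\Big\rceil,\quad\delta_0^2=\frac{L\epsilon}{2dT^2}.$$

**Algorithm 1 (one stage).** The input is a common point $x_0\in\operatorname{dom}r$.

1. Set $w_0=x_0$, and let $z_0$ be a nearest point of $\mathcal M$ to $x_0$. Put $\phi(z)=\frac12\|z-z_0\|^2+\psi(z-z_0)/\Psi$.
2. For $t=0,\dots,T-1$:
   - If $t=0$ or $w_t$ was just refreshed, compute $\bar g=\text{Average}(\nabla f_i(w_t))$.
   - Set $y_t=(1-\tau-p)x_t+(p-\tau)w_t+2\tau z_t$.
   - Draw fresh shared standard Gaussian vectors $u_1,\dots,u_b$. With one call to Average, compute
   $$g_t=\bar g+\frac1b\sum_{l=1}^b u_l\,\text{Average}\big(\langle u_l,\nabla f_i(y_t)-\nabla f_i(w_t)\rangle\big).$$
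   - Set $z_{t+1}=\arg\min_z\{\langle g_t,z\rangle+r(z)+2\tau LB_\phi(z,z_t)\}$.
   - Set $x_{t+1}=y_t+2\tau(z_{t+1}-z_t)$.
   - Using a shared coin, refresh $w_{t+1}=x_t$ with probability $p$. Otherwise keep $w_{t+1}=w_t$.
3. Output $\frac1T\sum_{t<T}x_t$.

All agents hold identical iterates. The Bregman proximal step is local and needs no queries to $f_i$.

### 3.1 Sketch of the Main Proof Techniques

The algorithm combines known tools. Gaussian sketches have small noise in the dual norm, as in [6]. The pull toward $w_t$ absorbs this noise, as in Katyusha [2, 12]. Restarting from a sparse center follows the multistage approach to sparse estimation [1].

The lower bound has two steps. First, we build a dense problem whose minimizer $x^\circ$ is sensitive to the spectral edge of random matrices. Spectral edges are also used for query lower bounds in [18]. Here, approximating $x^\circ$ reveals weak correlations between the agents' data, which is expensive by the method of [9].

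Second, we take an unbiased random sparsification $z$ of $x^\circ$, in the manner of Maurey, and lower the objective near $z$ by a convex-hull operation. Since $z-x^\circ$ has mean zero, it is nearly orthogonal to every gradient the protocol meets. Thus no query detects the change until some agent has nearly solved the dense problem. Sparsification multiplies the squared norm by order $d/s$, and this is the factor lost in the condition number.

### 3.2 Complexity Analysis

We use the Lyapunov function

$$V_t=h(x_t)+h(w_t)-2h^*+4L\tau^2B_\phi(x^*,z_t).$$

**Lemma 1.** *For fixed $v$, let $\xi=\frac1b\sum_l\langle u_l,v\rangle u_l-v$. Then $\mathbb E\xi=0$ and $\mathbb E\|\xi\|_{a'}^2\le6\Gamma\|v\|^2/b$.*

**Lemma 2.** *The iterates satisfy*

$$\Big(1-\frac1{2T}\Big)\mathbb EV_{t+1}\le\mathbb EV_t-\tau\,\mathbb E[h(x_t)-h^*]+\frac{2\epsilon}T.$$

**Theorem 1.** *Let $h(x_{\rm in})-h^*\le\Delta$ and $0<\epsilon\le\Delta$. Run $S=\lceil\log_2(2\Delta/\epsilon)\rceil$ consecutive stages from $x_{\rm in}$. The output satisfies $\mathbb Eh(\hat x)-h^*\le\epsilon$. Each agent evaluates $O(S\sqrt\kappa)$ gradients, and there are $O(S\sqrt{\kappa/(1-\lambda_2(W))}\log(2m))$ rounds. The expected number of bits per agent is*

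$$O\Big(S\Lambda\big(d+\sqrt{ds\kappa}\,\ln^2(3d)\big)\Big),$$

*where*

$$\Lambda=\ln\Big[\frac{3dmM\Delta}{\mu\epsilon}\Big(1+\frac{\max_i\|\nabla f_i(x_{\rm in})\|^2}{L\epsilon}\Big)\Big].$$

*Proof.* Consider a stage with initial gap $\Delta_0$. Since $\|z_0-x^*\|\le2\|x_0-x^*\|$, inequality (3) gives

$$B_\phi(x^*,z_0)\le6\|x_0-x^*\|^2\le12\Delta_0/\mu.$$

Hence $V_0\le5\Delta_0$. Multiply Lemma 2 by $(1-\frac1{2T})^t\in[\frac12,1]$ and sum. We obtain

$$\frac\tau2\sum_{t<T}\mathbb E[h(x_t)-h^*]\le5\Delta_0+2\epsilon,\qquad \max_{t\le T}\mathbb EV_t\le10\Delta_0+4\epsilon.$$

By convexity, the output of the stage has expected gap at most $\Delta_0/2+\epsilon/5$. After $S$ stages the expected gap is at most $\epsilon$.

A stage has $O(T)$ gradient evaluations and calls to Average. The expected number of scalars averaged is at most

$$d+T(b+pd)=O\big(d+\sqrt{ds\kappa}\ln^2(3d)\big).$$

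The bound on $V_t$ gives $\mathbb E\|z_t-x^*\|^2=O(\Delta/\mu)$. The other iterates are convex combinations of $x_0$ and the $z_t$, so their mean squared distances to $x^*$ are $O(T\Delta/\mu)$. By $M$-smoothness and Jensen's inequality, the logarithm in Proposition 1 has expectation $O(\Lambda)$. ∎

## 4 Lower Bound

In this section $r=\lambda\|\cdot\|_1$ for any fixed $\lambda\ge0$. A protocol *succeeds* if $\|\hat x-x^*\|\le\|x^*\|/2$.

### 4.1 A Dense Instance

Let $k$ be an integer above a large absolute constant, and put $n=\lceil C_0k^3\ln(3dm)\rceil$ for a large constant $C_0$. Assume $n\le d$ in the sparse case and $n\le q$ in the low-rank case.

Choose $J$ disjoint blocks of $n$ coordinates, arranged in $R$ bundles of equal size. In the sparse case, $J=R=\lfloor d/n\rfloor$. In the low-rank case, each row supplies one bundle of $\lfloor q/n\rfloor$ blocks, so $R=q$. In both cases $J\ge d/(2n)$. From now on $x_j$ denotes block $j$ of $x$, and $x_{\rm rest}$ denotes the unused coordinates.

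A GOE matrix is a symmetric $n\times n$ matrix with independent centered Gaussian entries, of variance $1/n$ above the diagonal and $2/n$ on it. Put

$$\gamma=2\cosh\frac1k,\qquad\sigma_0=1,\qquad\sigma_1=\frac{\cosh(1/k)}{\cosh(9/k)},\qquad\rho=\frac32(1-\sigma_1^2)=O(k^{-2}).$$

Draw $\theta\in\{0,1\}^J$ uniformly. Independently for each $j$, draw jointly Gaussian GOE matrices $U_j,V_j$ whose corresponding entries have correlation $-\rho\theta_j$. Split the agents into two teams, of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1$. With independent GOE matrices $N_{ij}$, give agent $i$ the data

$$A_{ij}=\frac{\sqrt m}{m_1}U_j+N_{ij}\quad\text{(team 1)},\qquad A_{ij}=\frac{\sqrt m}{m_2}V_j+N_{ij}\quad\text{(team 2)}.$$

Given $\theta$, the matrix $X_j=(3m)^{-1/2}\sum_iA_{ij}$ is $\sigma_{\theta_j}$ times a GOE matrix. Define

$$H_j=\gamma I-X_j,\qquad x_j^\circ=\sqrt{2/k}\,H_j^{-1}e_1,\qquad x^\circ_{\rm rest}=0.$$

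**Lemma 3.** *With probability at least $0.99$, for all $i,j$,*

$$\|A_{ij}\|_{\rm op}\le12,\quad\|X_j\|_{\rm op}\le3,\quad H_j\succeq\frac I{5k^2},\quad\big|\|x_j^\circ\|-3^{-\theta_j}\big|\le\frac1{10}.$$

Call this event $\mathcal E$. The *view* of a team consists of its data, all coins and the transcript.

**Lemma 4.** *For every $B$-bit protocol on these data, the mutual information between $\theta$ and the view of either team is at most $CB/(mk^4)$.*

We next turn the data into losses with bounded block gradients. Fix a smooth function $\chi$ equal to $1$ on $[0,5]$ and to $0$ on $[6,\infty)$. Define $\omega$ by $\omega(0)=0$, by $\omega'(u)=\gamma u+C_1(u-4)_+$ for $u\le6$, and by $\omega'(u)=\omega'(6)$ afterwards. Set

$$f_i^\circ(x)=\sum_j\Big[\omega(\|x_j\|)-\frac12\sqrt{\frac m3}\,\chi(\|x_j\|)\,x_j^\top A_{ij}x_j-\sqrt{\frac2k}\,e_1^\top x_j\Big]+\frac12\|x_{\rm rest}\|^2,$$

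and let $f^\circ$ be their average.

On $\mathcal E$, the Hessian of block $j$ of $f^\circ$ equals $H_j$ for $\|x_j\|<4$, and it dominates $H_j$ for $4<\|x_j\|<5$. For $5<\|x_j\|<6$, the radial term has Hessian at least $C_1I/5$, which dominates the cutoff term if the constant $C_1$ is large. Beyond radius $6$, the block is a positive multiple of the norm plus an affine function.

Thus $f^\circ$ is convex and is minimized at $x^\circ$. For an absolute constant $L_0\ge1$, it is $L_0$-smooth and each block of its gradient has norm at most $L_0$. Each $\nabla f_i^\circ$ is $C\sqrt m$-Lipschitz.

### 4.2 Hiding a Sparse Minimizer

Select each bundle independently with probability $\alpha=10^{-5}s/d$. Let $z$ equal $x^\circ/\alpha$ on the selected bundles and zero elsewhere, so that its mean given the data is $x^\circ$. Let $\mathcal S$ be the event that between $\alpha R/2$ and $2\alpha R$ bundles are selected. On $\mathcal E\cap\mathcal S$,

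$$z\in\mathcal M,\qquad\frac J{50\alpha}\le\|z\|^2\le\frac{8J}\alpha.\tag{4}$$

Put $\delta=J/(4000k^2)$ and $\mu_0=c_1\alpha/k^2$, where $c_1=1/240000$. With $\star$ denoting convex conjugation, define

$$P(x)=f^\circ(x^\circ)-\delta+L_0\|x-z\|^2,\qquad F=\big(\max\{(f^\circ)^\star,P^\star\}\big)^\star.$$

The hard local losses are

$$f_i(x)=f_i^\circ(x)+\frac{\mu_0}2\|x\|^2+\big(F(x)-f^\circ(x)\big).\tag{5}$$

Their average is $F+\frac{\mu_0}2\|\cdot\|^2$. Write $D(x)=B_{f^\circ}(x^\circ,x)$.

**Lemma 5.** *Suppose that $\mathcal E\cap\mathcal S$ holds and $\lambda\sqrt d\le\mu_0$.*

*(a) $F$ is convex and $2L_0$-smooth.*

*(b) The value and gradient of $F-f^\circ$ vanish at every $x$ satisfying*

$$\langle\nabla f^\circ(x),z-x^\circ\rangle+\delta\le D(x)/2.$$

*(c) The minimizer of (1) with losses (5) satisfies $x^*\in\mathcal M$ and $\|x^*-z\|\le\|z\|/100$.*

### 4.3 Complexity Analysis

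The last lemma accounts for the additive term $d$.

**Lemma 6.** *In the sparse case with $\lambda>0$ and $d\ge C$, a protocol that succeeds with probability $2/3$ on every instance needs $B\ge cmd/\ln(3d)$. This holds even for $s=\kappa=1$.*

**Theorem 2 (Main Theorem).** *Let $M\ge C\sqrt m\,L$ and $d\ge C\kappa^3\ln^2(3dmQ)$. Suppose that a first-order protocol with budget $(B,Q)$ succeeds with probability at least $2/3$ on every instance with $x^*\in\mathcal M$. If $s\kappa\ge Cd$, then in both the sparse and the low-rank case*

$$\frac Bm\ge\frac{c\sqrt{ds\kappa}}{\ln(3dm)}.$$

*In the sparse case with $\lambda>0$, for every $1\le s\le d$,*

$$\frac Bm\ge\frac{c\,(d+\sqrt{ds\kappa})}{\ln(3dm)}.$$

*Proof.* The second claim follows from the first and Lemma 6, so we prove the first.

**Parameters.** Put $\ell=\ln(3dmQ)$ and

$$k=\Big\lfloor\sqrt{c_1\alpha\kappa/(3L_0)}\Big\rfloor=\Theta\big(\sqrt{s\kappa/d}\big).$$

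This integer is large because $s\kappa\ge Cd$. We have $k^2\le\alpha\kappa$ and $n=O(\kappa^{3/2}\ell)$. The assumption on $d$ therefore ensures that the blocks fit and that, in both cases,

$$\alpha R\ge C_2k^2\ell\tag{6}$$

for a constant $C_2$ as large as we need. In particular $J\ge C_2\ell$, and $\Pr(\mathcal S)\ge0.99$ by Chebyshev's inequality.

On $\mathcal E\cap\mathcal S$, the average of (5) has condition number at most $3L_0/\mu_0\le\kappa$. Replacing $f_i(x)$ by $(\mu/\mu_0)\beta^2f_i(x/\beta)$ gives the prescribed $\mu,L,M$. In the original units, it replaces $\lambda$ by $\lambda\mu_0/(\mu\beta)$. By taking $\beta$ large, we may thus work with (5) and assume $\lambda\sqrt d\le\mu_0$. By Lemma 5, the instance is then valid on $\mathcal E\cap\mathcal S$.

Suppose that $B\le c_2mJk^4$ for a small constant $c_2$. Run the protocol on the losses $f_i^\circ+\frac{\mu_0}2\|\cdot\|^2$, stopping it if it exhausts its budget. Call this the *dense run*. Each agent can answer its queries from its own data, so Lemma 4 applies. The dense run is independent of the selection of bundles.

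**No query is close to $x^\circ$.** From a query $x$, form the guess $\hat\theta_j=\mathbf1\{\|x_j\|<2/3\}$. Call $x$ *accurate* if fewer than $J/4$ of these bits are wrong.

A team's view determines its at most $mQ$ queries. If $\theta$ were independent of the view, the probability of an accurate query would be at most $mQe^{-J/8}$, by Hoeffding's inequality. By data processing for relative entropy and Lemma 4, the actual probability is at most

$$\frac{Cc_2J+\ln2}{J/8-\ln(mQ)}\le0.01.$$

On $\mathcal E$, a wrong bit implies $\|x_j-x_j^\circ\|\ge1/5$. Parametrize the ray from $x_j^\circ$ through $x_j$ by arc length, and let $\varphi$ be block $j$ of $f^\circ$ on this ray. The contribution of the block to $D(x)$ is

$$\int_0^{\|x_j-x_j^\circ\|}u\,\varphi''(u)\,du\ge\int_0^{1/5}\frac u{5k^2}\,du=\frac1{250k^2}.$$

Hence on $\mathcal E$ every query that is not accurate has $D(x)\ge4\delta$.

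**No query detects the change.** Fix data in $\mathcal E$, the coins, and such a query $x$. Let $g=\nabla f^\circ(x)$. The quantity $\langle g,z-x^\circ\rangle$ is a sum of independent centered terms, one per bundle. Each term has magnitude at most $2L_0J/(\alpha R)$. By (2), the total variance is at most

$$\frac{4J}{\alpha R}\|g\|^2\le\frac{8L_0J}{\alpha R}D(x).$$

Bernstein's inequality gives

$$\Pr\Big(\langle g,z-x^\circ\rangle>\frac{D(x)}4\Big)\le\exp\Big(-\frac{c\alpha RD(x)}J\Big)\le\exp\Big(-\frac{c\alpha R}{k^2}\Big).$$

By (6), the union over all queries has probability at most $0.01$. Outside the exceptional events listed so far, every query satisfies the condition of Lemma 5(b). By induction over the queries, the run on (5) then coincides with the dense run.

**The dense run does not find $x^*$.** Let $u=\hat x/\|\hat x\|$ for the output of the dense run, with $u=0$ if $\hat x=0$. On $\mathcal E\cap\mathcal S$, success and Lemma 5(c) imply $\|\hat x-z\|\le0.6\|z\|$, and hence $\langle u,z\rangle\ge0.8\|z\|$. However, given data in $\mathcal E$ and the coins,

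$$\mathbb E\langle u,z\rangle^2\le\|x^\circ\|^2+\frac{4J}{\alpha R}\le5J.$$

By (4) and Markov's inequality, this outcome has probability at most $400\alpha\le0.01$.

Altogether, the probability that $\mathcal E\cap\mathcal S$ holds and the protocol succeeds on (5) is at most $0.04$. By assumption it is at least $0.98\cdot2/3$, a contradiction. Therefore

$$B>c_2mJk^4\ge\frac{cmdk}{\ln(3dm)},$$

which is the claim. ∎

**Remark 1.** Theorem 1 with $\epsilon=\mu\|x^*\|^2/C$, together with Markov's inequality, gives a successful protocol with a fixed budget. On the hard instances its logarithmic factors are polynomial in $\log(dm)$. Thus the two theorems match.

**Remark 2.** For $s=d/\sqrt\kappa$, the optimal cost is $\tilde\Theta(d\kappa^{1/4})$. This is polynomially below the dense cost $d\sqrt\kappa$ and polynomially above $d+s\sqrt\kappa=2d$. In this regime, finding the support is harder than solving the problem on it.

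**Remark 3.** Theorem 2 uses nonconvex local losses, as allowed in [22], and black-box access to them. The number of queries may be as large as $\exp(c\sqrt{d/\kappa^3})/(dm)$. Some restriction on $\kappa$ is necessary, since for $s=1$ the agents can search the $d$ axes separately. We have not optimized the exponent $3$. In the low-rank case, we do not prove that the additive term $d$ is necessary when $s\kappa\ll d$.

## 5 Conclusion

In high dimension, an $s$-sparse solution reduces the bit complexity of decentralized $\ell_1$-regularized optimization by the factor $\min\{\sqrt\kappa,\sqrt{d/s}\}$, up to logarithms, and by no more. The saving is compatible with accelerated gradient and round complexity. The optimal rate for convex local losses, and for condition numbers that are large relative to $d$, is not settled here.

## A Proof of Proposition 1

A scaled Chebyshev polynomial of degree $K=O(\log(2m)/\sqrt{1-\lambda_2(W)})$ equals $1$ at $1$ and has magnitude at most $1/(2m)$ on $[0,\lambda_2(W)]$. Applied to $W$, it gives a matrix whose entries are all at least $1/(2m)$. So the network has diameter at most $K$.

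Round every input toward zero to a multiple of $\delta_0$. Add the resulting integers along a fixed breadth-first tree, and send the totals back down, using self-delimiting codes. This takes at most $2K$ rounds and $2(m-1)\nu$ integers, each of magnitude at most $mA/\delta_0$. ∎

## B Collection of Lemmas

**Lemma 7** ([3]). *For $1<a\le2$, the function $\|x\|_a^2/(2(a-1))$ is $1$-strongly convex with respect to $\|\cdot\|_a$, for both $\ell_a$ and Schatten norms.*

The next lemma is the symmetric strong data-processing inequality of [9], with a weaker constant. We include a proof of the form we use.

**Lemma 8.** *Let $(U_l,V_l)$ be finitely many independent pairs of jointly Gaussian standard variables. Suppose that their correlations have magnitude at most $\rho$, where $\rho$ is below a small absolute constant. Let $\Pi$ be the transcript of a bounded-length private-coin protocol between the holders of $U$ and $V$, whose conditional law is continuous in $(U,V)$. Then*

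$$\mathcal D:=I(U;V)-I(U;V\mid\Pi)\le C\rho^2I(\Pi;U,V).$$

*Proof.* Put $\mathcal I=I(\Pi;U\mid V)+I(\Pi;V\mid U)$. The chain rule gives

$$\mathcal D=I(\Pi;U)+I(\Pi;V)-I(\Pi;U,V),\qquad I(\Pi;U,V)=\mathcal I+\mathcal D.$$

First take a single pair of uniform signs. Condition on the past transcript, and suppose that the holder of $U$ sends a bit $E$. This lowers the conditional information between $U$ and $V$ by $I(E;V)$, and adds $I(E;U)$ to $I(\Pi;U,V)$.

Conditioning on the past multiplies the joint law by a function of $u$ times a function of $v$. Hence $\Pr(v\mid u)=(1+O(\rho))\Pr(v)$ still holds. Consequently

$$\chi^2(P_{V|E}\|P_V)\le C\rho^2\,\mathrm{TV}(P_{U|E},P_U)^2,$$

and Pinsker's inequality gives $I(E;V)\le C\rho^2I(E;U)$. Summing over the bits of both parties yields $\mathcal D\le C\rho^2(\mathcal I+\mathcal D)$, so $\mathcal D\le2C\rho^2\mathcal I$.

Now take many pairs of signs. Given $(U_{<l},V_{>l})$, the other coordinates act as private coins in a protocol on $(U_l,V_l)$. Let $\mathcal D_l,\mathcal I_l$ be the corresponding averaged quantities. The chain rule gives

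$$I(U;V\mid\Pi)\ge\sum_lI(U_l;V_l\mid\Pi,U_{<l},V_{>l}),$$

so $\mathcal D\le\sum_l\mathcal D_l$. Independence of the pairs gives

$$I(\Pi;V_l\mid U_{\le l},V_{>l})\le I(\Pi;V_l\mid U,V_{>l}),$$

and symmetrically for $U_l$. Thus $\sum_l\mathcal I_l\le\mathcal I\le2I(\Pi;U,V)$, which proves the claim for signs.

Finally, feed the protocol normalized sums of independent sign pairs with the required correlations. For these sums, data processing gives

$$I(\Pi;U)+I(\Pi;V)\le(1+C\rho^2)I(\Pi;U,V).$$

Apply the central limit theorem. The right side converges because the conditional law of the finite transcript is continuous. The left side is lower semicontinuous under weak convergence. ∎

## C Proof of Core Lemmas

### C.1 Proof of Lemma 1

Assume $v\ne0$, and split each $u_l$ into its components parallel and orthogonal to $v$. Then $\xi$ has the law of

$$\Big(\frac Zb-1\Big)v+\frac{\|v\|\sqrt Z}bG^\perp,$$

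where $Z$ is chi-squared with $b$ degrees of freedom and $G^\perp$ is an independent standard Gaussian on $v^\perp$. This has mean zero.

We have $\|v\|_{a'}\le\|v\|$ and $\Gamma\ge1$. Jensen's inequality gives $\mathbb E\|G^\perp\|_{a'}^2\le\Gamma$. Hence

$$\mathbb E\|\xi\|_{a'}^2\le(\sqrt2+\sqrt\Gamma)^2\|v\|^2/b\le6\Gamma\|v\|^2/b.\qquad∎$$

### C.2 Proof of Lemma 2

Write $g_t=\nabla f(y_t)+\xi+\zeta$. Here $\xi$ is the error of Lemma 1 for $v=\nabla f(y_t)-\nabla f(w_t)$, and the rounding error $\zeta$ satisfies $\mathbb E\|\zeta\|^2\le4d\delta_0^2$. Let $\hat f$ be the linearization of $f$ at $y_t$. Put $\Delta z=z_{t+1}-z_t$, $D_t=B_f(w_t,y_t)$ and $B_t=B_\phi(x^*,z_t)$.

Since $x_{t+1}=(1-\tau-p)x_t+(p-\tau)w_t+2\tau z_{t+1}$, smoothness and convexity give

$$\begin{aligned}h(x_{t+1})\le{}&(1-\tau-p)h(x_t)+(p-\tau)(h(w_t)-D_t)\\&+2\tau(\hat f+r)(z_{t+1})+2L\tau^2\|\Delta z\|^2.\end{aligned}$$

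Optimality of $z_{t+1}$, together with $\hat f(x^*)\le f(x^*)$, gives

$$(\hat f+r)(z_{t+1})\le h^*+2\tau L\big(B_t-B_{t+1}-B_\phi(z_{t+1},z_t)\big)-\langle\xi+\zeta,z_{t+1}-x^*\rangle.$$

By Lemma 7, $B_\phi(z_{t+1},z_t)\ge\frac12\|\Delta z\|^2+\frac\Gamma{2\Psi}\|\Delta z\|_a^2$. The Euclidean part cancels $2L\tau^2\|\Delta z\|^2$.

Condition on the past. Then $\langle\xi,z_t-x^*\rangle$ has mean zero. By Lemma 1, inequality (2) and the choice of $b$,

$$\mathbb E\Big[-2\tau\langle\xi,\Delta z\rangle-\frac{2L\tau^2\Gamma}\Psi\|\Delta z\|_a^2\Big]\le\frac{\Psi\,\mathbb E\|\xi\|_{a'}^2}{2L\Gamma}\le\frac{6\Psi}bD_t\le(p-\tau)D_t.$$

For the rounding error,

$$-2\tau\langle\zeta,z_{t+1}-x^*\rangle\le\frac{4L\tau^2B_{t+1}}{2T}+\frac{T\|\zeta\|^2}L\le\frac{V_{t+1}}{2T}+\frac{T\|\zeta\|^2}L,$$

and the last term has mean at most $2\epsilon/T$.

Combine these bounds and add $\mathbb Eh(w_{t+1})=ph(x_t)+(1-p)h(w_t)$. Both $h(x_t)-h^*$ and $h(w_t)-h^*$ then have coefficient $1-\tau$, and the lemma follows. ∎

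### C.3 Proof of Lemma 3

A GOE matrix has operator norm above $3$ with probability at most $2e^{-n/4}$. Since $\sqrt m/m_1\le3$, a union bound gives the first two claims with probability at least $0.999$.

Fix a block. Let $\nu=1/k$ if $\theta_j=0$ and $\nu=9/k$ otherwise. Then $H_j=\sigma_{\theta_j}K$, where $K=2\cosh(\nu)I-X$ and $X$ is GOE.

By [5], an orthogonal change of basis fixing $e_1$ makes $X$ tridiagonal with independent entries. The diagonal entries are $N(0,2/n)$. The $l$-th off-diagonal entry is a chi variable with $n-l$ degrees of freedom, divided by $\sqrt n$. Its mean $\beta_l$ lies in $[1-(l+1)/n,1]$. Let $\bar X$ be the mean of this tridiagonal matrix, and define

$$E(v)=\|v\|^2/k^2+\sum_{l<n}(v_{l+1}-v_l)^2.$$

We control $X-\bar X$ by summation by parts, as in [14]. Fix a small constant $\eta$. The centered entries are subgaussian with variance proxy $2/n$. Thus, except with probability $8nk\exp(-\eta^2n/(8k^3))$, every sum of at most $2k$ consecutive centered entries along either diagonal has magnitude at most $\eta/k$. For large $C_0$, this holds in all blocks with probability at least $0.999$.

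Let $(\xi_l)$ be either centered diagonal. Split its indices into intervals with lengths between $k$ and $2k$. Summation by parts on each interval gives, for any sequence $(p_l)$,

$$\Big|\sum_l\xi_lp_l\Big|\le\frac\eta k\Big(\frac1k\sum_l|p_l|+2\sum_l|p_{l+1}-p_l|\Big).$$

For $p_l=v_l^2$ or $p_l=v_lv_{l+1}$, the two sums on the right are at most $k^2E(v)$ and $kE(v)$. Hence $|v^\top(X-\bar X)v|\le9\eta E(v)$. Since $X-\bar X$ is symmetric,

$$|v^\top(X-\bar X)y|\le9\eta\sqrt{E(v)E(y)}\quad\text{for all }v,y.\tag{7}$$

Also, since $0\le\beta_l\le1$,

$$v^\top(2\cosh(\nu)I-\bar X)v\ge\nu^2\|v\|^2+\sum_{l<n}(v_l^2+v_{l+1}^2-2\beta_lv_lv_{l+1})\ge E(v)/2.$$

For $\eta\le1/36$ we get $v^\top Kv\ge E(v)/4$. As $k$ is large, $H_j\succeq I/(5k^2)$.

Now take $y_l=e^{-\nu l}$. If every $\beta_l$ were $1$, the vector $(2\cosh(\nu)I-\bar X)y$ would equal $e_1+e^{-\nu(n+1)}e_n$. The bounds on $\beta_l$ therefore give

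$$\|(2\cosh(\nu)I-\bar X)y-e_1\|\le Ck^{3/2}/n.$$

Moreover, $E(y)\le C/k$. For $v=y-K^{-1}e_1$, inequality (7) yields

$$E(v)/4\le v^\top(Ky-e_1)\le C\big(k^{5/2}/n+\eta k^{-1/2}\big)\sqrt{E(v)}.$$

So $\|v\|\le C\sqrt k\,(k^3/n+\eta)$. As $k\to\infty$, we have $\sigma_{\theta_j}\to1$ and $\sqrt{2/k}\,\|y\|\to3^{-\theta_j}$, uniformly in $n\ge k^3$. Choosing $\eta$ small, and then $C_0$ and the lower limit on $k$ large, proves the last claim. ∎

### C.4 Proof of Lemma 4

Fix the coins, and scale the independent matrix entries to unit variance. Let $Y$ consist of $U$ and the noises $N_i=(N_{ij})_j$ of team 1. Let $Z$ consist of $V$ and the noises of team 2. Write $P_\theta$ for the law given $\theta$. Then

$$I(\theta;\Pi,Y)\le\mathbb E_\theta\,\mathrm{KL}(P_\theta^{\Pi,Y}\|P_0^{\Pi,Y}).$$

Fix $\theta$, and take all further information quantities under $P_\theta$. Under $P_0$, the variables $Y,Z$ have the same marginals as under $P_\theta$ and are independent. They remain independent given $\Pi$, because the inputs that produce a transcript form a product set. The chain rule gives

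$$\begin{aligned}\mathrm{KL}(P_\theta^{\Pi,Y}\|P_0^{\Pi,Y})&=I(Y;Z)-\mathbb E\,\mathrm{KL}(P_\theta^{Z|\Pi,Y}\|P_0^{Z|\Pi})\\&\le I(Y;Z)-I(Y;Z\mid\Pi)\\&\le I(U;V)-I(U;V\mid\Pi).\end{aligned}$$

Treat the noises as the teams' private coins. Gaussian convolution makes $p_\pi(U,V)=\Pr(\Pi=\pi\mid U,V)$ smooth. By Lemma 8, the last expression is at most $C\rho^2I(\Pi;U,V)$.

We bound the remaining factor through Fisher information, in the spirit of [4]. The covariance of $(U,V)$ is at most $2I$. The Gaussian logarithmic Sobolev inequality, applied to each $p_\pi$, gives

$$I(\Pi;U,V)\le\mathbb E\|\nabla\ln p_\Pi(U,V)\|^2.$$

Put $\bar N_i=\mathbb E[N_i\mid\Pi,U,V]$. Then

$$\nabla_U\ln p_\Pi=\frac{\sqrt m}{m_1}\sum_{i\in\text{team }1}\bar N_i,$$

and similarly for $V$. Given $(\Pi,U,V)$, the noises of different agents are independent. So $\mathbb E\langle\bar N_i,\bar N_{i'}\rangle=\mathbb E\langle N_i,N_{i'}\rangle=0$ for $i\ne i'$.

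A law with mean $u$ has relative entropy at least $\|u\|^2/2$ with respect to the standard Gaussian. Since $m_1,m_2\ge m/3$,

$$I(\Pi;U,V)\le\frac9m\sum_i\mathbb E\|\bar N_i\|^2\le\frac{18}mI(N;\Pi\mid U,V)\le\frac{18B}m.$$

As $\rho=O(k^{-2})$, this proves the claim for team 1. Team 2 is symmetric. ∎

### C.5 Proof of Lemma 5

Both $(f^\circ)^\star$ and $P^\star$ are $1/(2L_0)$-strongly convex. Their maximum is proper, closed and strongly convex with the same constant. This proves (a), and conjugation also gives $F\le\min\{f^\circ,P\}$.

For (b), let $g=\nabla f^\circ(x)$. Then

$$(f^\circ)^\star(g)=\langle g,x^\circ\rangle-f^\circ(x^\circ)+D(x),\qquad P^\star(g)=\langle g,z\rangle-f^\circ(x^\circ)+\delta+\frac{\|g\|^2}{4L_0}.$$

By (2), $\|g\|^2/(4L_0)\le D(x)/2$. The hypothesis therefore implies $(f^\circ)^\star(g)\ge P^\star(g)$, and so

$$F(x)\ge\langle g,x\rangle-(f^\circ)^\star(g)=f^\circ(x).$$

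The differentiable function $f^\circ-F\ge0$ vanishes at $x$, so its gradient vanishes too.

For (c), let $x'$ minimize $P+\frac{\mu_0}2\|\cdot\|^2+\lambda\|\cdot\|_1$. It is obtained from $z$ by scaling and soft-thresholding its entries or singular values. Hence $x'\in\mathcal M$.

Put $g=\nabla P(x')=2L_0(x'-z)$. For a subgradient $\xi$ of $\|\cdot\|_1$, which has $\|\xi\|\le\sqrt d$, optimality gives

$$\Big(1+\frac{\mu_0}{2L_0}\Big)g=-\mu_0z-\lambda\xi.$$

By (4) and $\|x_j^\circ\|\le2$, we have $\|g_j\|\le3\mu_0/\alpha$ for every block and $\|g\|\le4\mu_0\sqrt{J/\alpha}$. In particular, $\|x'-z\|\le\|z\|/100$.

Also $\|H_j^{-1}g_j\|\le15c_1$, so $x_j^\circ+H_j^{-1}g_j$ lies in the region where block $j$ is quadratic. Consequently

$$(f^\circ)^\star(g)\le\langle g,x^\circ\rangle-f^\circ(x^\circ)+\tfrac52k^2\|g\|^2.$$

Using $\|z-x^\circ\|\le5\sqrt{J/\alpha}$, we obtain

$$(f^\circ)^\star(g)-P^\star(g)\le\tfrac52k^2\|g\|^2+\|g\|\|z-x^\circ\|-\delta\le\frac{60c_1J}{k^2}-\delta=0.$$

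The argument for (b), with $f^\circ$ and $P$ exchanged, shows that $\nabla F(x')=\nabla P(x')$. Thus $x'$ satisfies the optimality condition of (1), and $x'=x^*$. ∎

### C.6 Proof of Lemma 6

Take $f_i(x)=\frac L2\|x\|^2-\langle a_i,x\rangle$. The support of $x^*$ consists of the coordinates where $\frac1m\sum_ia_i$ exceeds $\lambda$ in magnitude. If there is exactly one, it is the largest coordinate in magnitude of any successful output. Append that index to the transcript, which then has at most $B'=B+\lceil\log_2d\rceil$ bits.

Suppose first that $m<256\ln(3d)$. As in [10], we reduce from set disjointness, which needs $\Omega(d)$ bits even if the sets $S_1,S_2\subseteq[d]$ share at most one element [15]. Put $a_i=\frac{2\lambda m}3\mathbf1_{S_i}$ for $i=1,2$, and $a_i=0$ otherwise. The support of $x^*$ is $S_1\cap S_2$, and two more bits test the announced index. Thus $B\ge cd$, which suffices in this case.

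For larger $m$, we use a hidden biased coordinate, as in [17]. Put $\beta=8\sqrt{\ln(3d)/m}\le1/2$ and $a_i=2\lambda\xi_i/\beta$, with $\xi_i\in\{\pm1\}^d$. Under $P_0$, all signs are independent and uniform. Under $P_j$, the signs in coordinate $j$ have mean $\beta$ instead. By Hoeffding's inequality, the support under $P_j$ is $\{j\}$ with probability at least $0.99$.

The announced index therefore equals $j$ with probability at least $0.66$ under $P_j$. Under $P_0$, this probability is $1/d$ on average over $j$. By Pinsker's inequality, the joint laws of the coins and transcript satisfy $\frac1d\sum_j\mathrm{KL}(P_0\|P_j)\ge1/2$.

Let $\bar\xi_{ij}$ be the conditional mean of $\xi_{ij}$ under $P_0$, given the coins and transcript. The agents' inputs are conditionally independent, so the likelihood ratio of $P_j$ to $P_0$ is $\prod_i(1+\beta\bar\xi_{ij})$. We have $\mathbb E_0\bar\xi_{ij}=0$, and $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$. Hence

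$$\sum_j\mathrm{KL}(P_0\|P_j)\le\beta^2\sum_{i,j}\mathbb E_0\bar\xi_{ij}^{\,2}\le2\beta^2B'.$$

The last step uses Pinsker's inequality and the fact that the transcript carries at most $B'$ nats about the independent signs. Thus $B'\ge md/(256\ln(3d))$, and the lemma follows. ∎
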